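\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{The Role of the Replication Factor in\\ Local Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what additional replicas are worth in local private information retrieval (PIR), where the desired index is hidden only from the servers that store the desired message. In this model a replica is both a source of data and a new privacy constraint. Suppose that each message is stored on exactly $\rho\geq2$ of $N$ non-colluding servers, and let $M=N/(\rho-1)$. We give a scheme that downloads at most $\sqrt{8M}+2$ symbols per desired symbol. For complete storage, where every set of $\rho$ servers holds $r$ messages, and $\rho\geq3$, we prove that every one-round, zero-error scheme, linear or not, downloads at least $\sqrt{8M}-O(M^{1/3})$ symbols, uniformly in $\rho$ and $r$. The capacity of complete storage is thus asymptotic to $\sqrt{(\rho-1)/(8N)}$ as $M\to\infty$, whereas its standard PIR capacity tends to $(\rho-1)/N$ as $r\to\infty$. At the other extreme, if $M\leq e$, the two capacities have the same limit as $r\to\infty$, so relaxing privacy gains nothing. For $\rho=2$, we find the exact local PIR capacity of the complete, cyclic and path $r$-multigraphs for all $N\geq3$ and $r\geq1$.
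\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. When the messages are long, efficiency is measured by the number of desired symbols obtained per downloaded symbol. The best value of this ratio, the capacity, was found in \cite{SJ17} for servers that all store the whole database.

Large systems keep only a few copies of each message, so that their storage is described by a hypergraph on the servers \cite{RTY}. Two copies give graphs and multigraphs, which are studied in \cite{BU19,SGT23,Kong,SK}. With $\rho$ copies, Jia and Jafar \cite{JJ} achieve the rate $(\rho-1)/N$ for every storage pattern, and show that it is optimal for symmetric patterns with many messages. For such patterns, each additional replica therefore adds $1/N$ to the capacity.

Meel, Nomeir and Ulukus \cite{MNUconf,MNU} introduced \emph{local PIR}, in which only the servers that store the desired message must remain ignorant of its index. Their results concern two replicas. They obtain rates of order $1/\sqrt N$ on complete graphs and multigraphs, against an upper bound of $1/2$, and they bound the capacities of cyclic and path multigraphs. They also observe that local PIR becomes standard PIR under full replication. The follow-up work \cite{NMU} allows arbitrary privacy sets, and gives a scheme for one family of non-uniform hypergraphs.

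This leaves a question that is particular to local privacy: \emph{what is a replica worth, when it also has to be kept in the dark?} In standard PIR an extra copy can simply be ignored. In local PIR it cannot, since its server must now be queried as it is for every other message that it stores. We have not found this question in the literature.

Our answer is that, on complete storage with $\rho\geq3$ and large $N/\rho$, the capacity grows as the square root of $\rho-1$. Theorem~\ref{thm:ach} gives a scheme for every $\rho$-replicated system, and Theorem~\ref{thm:main} proves that, in this regime, it is optimal including the leading constant. Theorem~\ref{thm:nogain} shows that, with many messages, the advantage over standard PIR disappears long before full replication, at the latest when $\rho-1\geq N/e$. For two replicas, Theorems~\ref{thm:complete} and~\ref{thm:cycle} give the exact capacities of complete, cyclic and path multigraphs. In particular, the multigraph schemes of \cite{MNU} are optimal on cycles of length at least four, but not on large complete graphs when $r\geq2$.

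Our main converse borrows from the theory of exact-repair regenerating codes. There, Prakash and Krishnan \cite{PK} and Duursma \cite{Duursma} proved the optimality of layered codes \cite{layered} among linear codes, by iterating an ordered repair bound. Tian \cite{Tian} recently removed the linearity assumption by means of conditional copies \cite{ZY}. Lemmas~\ref{lem:copy} and~\ref{lem:helper} adapt this iteration. Two further difficulties arise here. A server can cancel interference for several other servers with one symbol, so the copies made for different servers have to be coupled. Moreover, for $\rho\geq3$, the servers that cancel interference store overlapping parts of it. We deal with the latter by restricting the database to randomly chosen disjoint groups of servers.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results for general $\rho$. They are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:multi} treats multigraphs, and Section~\ref{sec:conc} lists what remains open.

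\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$ and $[m:n]=\{m,\ldots,n\}$. For a sequence $X_1,\ldots,X_n$, the symbols $X_{<h}$, $X_{\leq h}$ and $X_{>h}$ denote the corresponding subsequences. A set of messages is identified with the tuple of their values. Entropies are in $q$-ary units.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Problem Setting}
We use the model of \cite{MNU}, with hyperedges in place of edges. The messages $\mathcal W=\{W_1,\ldots,W_K\}$ are independent and uniform over $\mathbb F_q^L$. A storage hypergraph $G$ assigns to $W_k$ a set $\mathcal R_k\subseteq[N]$ of servers, which we call its \emph{holders}. The other servers are its \emph{helpers}. Server $u$ stores $\mathcal W_u=\{W_k:k\in\mathcal I_u\}$, where $\mathcal I_u=\{k:u\in\mathcal R_k\}$.

The desired index $\theta$ is uniform on $[K]$. When $\theta=k$, server $u$ receives a query $Q_u^{[k]}$, possibly empty, and returns $A_u^{[k]}=\phi_u(Q_u^{[k]},\mathcal W_u)$ for a fixed function $\phi_u$. The collection $\mathcal Q$ of all queries takes finitely many values and is independent of $(\mathcal W,\theta)$. A local PIR scheme satisfies
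\begin{align}
&H(W_k\,|\,A_1^{[k]},\ldots,A_N^{[k]},\mathcal Q)=0,\quad k\in[K],\label{eq:dec}\\
&Q_u^{[k]}\text{ has the same distribution for all }k\in\mathcal I_u,\quad u\in[N].\label{eq:priv}
\end{align}
With $D_k=\sum_uH(A_u^{[k]})$, its rate is $R=KL/\sum_kD_k$. The capacity $C(G)$ is the supremum of $R$ over all $L$ and all schemes, and we call $1/C(G)$ the \emph{download cost}. Requiring \eqref{eq:priv} for all $k\in[K]$ defines the standard capacity $C_{PIR}(G)\leq C(G)$.

\subsection{Motivating Examples}
\begin{example}[Replicas can hurt]\label{ex:hurt}
Let $N$ be even. Split the servers into pairs, and give each pair two messages. Downloading both messages from the first server of the relevant pair achieves rate $1/2$. Now copy one message of every pair to all $N$ servers. By \eqref{eq:priv}, $a_u=H(A_u^{[k]}|\mathcal Q)$ is the same for all $k\in\mathcal I_u$. Each pair $\{u,v\}$ still has a message of its own, so $a_u+a_v\geq L$. Hence every copied message has $D_k\geq NL/2$, and the capacity has fallen to at most $4/N$. For this reason we give all messages the same number of replicas.
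\end{example}

\begin{example}[Three replicas]\label{ex:three}
Let $N=42$, and store each message on any three servers. Identify each half of the servers with a projective plane of order four. It has $21$ points, five points on each line, and five lines through each point. Every message $W_k$ has two holders in the same half. Fix two such holders, and assign $W_k$ to the line joining them.

Let $L=1$, and draw independent uniform $\xi_k\in\mathbb F_q$. Each server forms one sum per line through it. The two chosen holders of $W_k$ include $\xi_kW_k$ and $-\xi_kW_k$, respectively, in their sums for the line of $W_k$. The five sums on any line then add up to zero.

The user increases one of the two coefficients of $W_\theta$ by $1$. It downloads all five sums from each holder, and one sum from each helper on the line of $W_\theta$. The sums on that line now add up to $W_\theta$, and each holder sees only independent uniform coefficients. The rate is at least $1/18$, compared with $1/21$ for the scheme of \cite{JJ}.
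\end{example}

\subsection{Definitions}
\begin{definition}[$\rho$-replicated storage]
$G$ is $\rho$-replicated if $|\mathcal R_k|=\rho$ for all $k$. We assume $2\leq\rho<N$ throughout, and write
\begin{align}
s=\rho-1,\qquad M=\frac{N}{\rho-1}.
\end{align}
Let $V_k$ be the set of servers that share a message with some holder of $W_k$, holders included, and let $\Lambda(G)=\max_k|V_k|\leq N$.
\end{definition}

\begin{definition}[Complete storage]
In $\mathbf K_{N,\rho}^{(r)}$, every $\rho$-subset of $[N]$ is the set of holders of exactly $r$ messages. These $r$ messages form a \emph{bundle}.
\end{definition}

Theorems 1 and 2 of \cite{JJ}, applied over an extension field if necessary, give
\begin{align}\label{eq:JJ}
\lim_{r\to\infty}C_{PIR}(\mathbf K_{N,\rho}^{(r)})=\frac1M .
\end{align}

\section{Main Results for Hypergraphs}\label{sec:results}
The first result holds however many messages there are and however their holders are chosen.

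\begin{theorem}\label{thm:ach}
Every $\rho$-replicated $G$ satisfies
\begin{align}
\frac1{C(G)}\leq\sqrt{\frac{8\Lambda(G)}{\rho-1}}+2\leq\sqrt{8M}+2.
\end{align}
\end{theorem}

Our main result is a converse that matches it to first order.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that, for all $3\leq\rho<N$ and $r\geq1$,
\begin{align}
\sqrt{8M}-\kappa M^{1/3}\leq\frac1{C(\mathbf K_{N,\rho}^{(r)})}\leq\sqrt{8M}+2.
\end{align}
Hence, as $N/\rho\to\infty$, uniformly in $\rho\geq3$ and $r$,
\begin{align}
C(\mathbf K_{N,\rho}^{(r)})=(1+o(1))\sqrt{\frac{\rho-1}{8N}}.
\end{align}
\end{theorem}

\begin{remark}
In view of \eqref{eq:JJ}, local privacy reduces the many-message download cost from $M$ to about $\sqrt{8M}$. For large $N$, going from three replicas to nine multiplies the standard capacity by four, and the local capacity by two.
\end{remark}

\begin{remark}
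The two models use replicas differently. The scheme of \cite{JJ} codes across all $\rho$ holders. Ours uses only two holders for each symbol, and gains from having $\binom\rho2$ pairs to choose from. By Theorem~\ref{thm:main}, coding across more holders cannot improve the leading term on complete storage.
\end{remark}

When $M$ is small, the behavior changes.

\begin{theorem}\label{thm:nogain}
Let $N\leq\rho^\rho/(\rho-1)^{\rho-1}$, which holds in particular if $M\leq e$. Then
\begin{align}
C(\mathbf K_{N,\rho}^{(r)})\leq\frac1M+\frac1{\rho r}.
\end{align}
Consequently, the local and standard capacities of $\mathbf K_{N,\rho}^{(r)}$ both tend to $(\rho-1)/N$ as $r\to\infty$.
\end{theorem}

\begin{remark}
Since $\sqrt{8M}+2<M$ for $M\geq12$, local privacy strictly improves the many-message capacity of complete storage when $M\geq12$, and does not improve it when $M\leq e$. For $\rho=2$, the condition of Theorem~\ref{thm:nogain} reads $N\leq4$, and Theorem~\ref{thm:complete} shows that it is also necessary.
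\end{remark}

\section{Proof of the Capacity Lower Bound}\label{sec:lower}
We prove Theorem~\ref{thm:ach} by replacing the lines of Example~\ref{ex:three} with random sets of servers. Cancelling interference by opposite coefficients is the mechanism of \cite{chor,RTY}. Running a small scheme on many subsets is as in layered codes \cite{layered} and the $t$-sums of \cite{MNU}.

Fix a rational $\mu\in(0,1)$. Let $\mathcal S$ be a finite multiset of subsets of $[N]$, called blocks, such that a uniformly chosen block contains each server independently with probability $\mu$. Message $W_k$ has one symbol $W_k(S)$ for every block $S$ with $|S\cap\mathcal R_k|\geq2$. Thus $L=|\mathcal S|\,\mathbb P(Z\geq2)$, where $Z\sim\mathrm{Binomial}(\rho,\mu)$.

The two smallest servers $u<v$ of $S\cap\mathcal R_k$ are the \emph{carriers} of $W_k(S)$. The user draws independent uniform $\xi_{k,S}\in\mathbb F_q$. It gives $W_k(S)$ the coefficient $\xi_{k,S}+\mathbf 1\{k=\theta\}$ at $u$, and the coefficient $-\xi_{k,S}$ at $v$. For $w\in S$, let $Y_{w,S}$ be the resulting linear combination of the symbols of block $S$ that $w$ carries. The downloads are as follows.
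\begin{enumerate}
\item Each holder $u$ of $W_\theta$ receives all of its coefficients, and returns $Y_{u,S}$ for every block $S\ni u$.
\item For every block $S$ with $|S\cap\mathcal R_\theta|\geq2$, each helper $w\in S\cap V_\theta$ returns the sum of those terms of $Y_{w,S}$ whose other carrier is a holder of $W_\theta$.
\end{enumerate}

Fix a block with $|S\cap\mathcal R_\theta|\geq2$, and add up its downloads. A symbol carried by a holder of $W_\theta$ occurs once for each of its two carriers, and no other symbol occurs. The total is therefore $W_\theta(S)$. Each holder receives independent uniform coefficients for a fixed set of symbols, so \eqref{eq:priv} holds.

The holders send $|\mathcal S|\,\E Z$ symbols and the helpers send $(|V_\theta|-\rho)\mu L$. Conditioning on the position of the second success shows that $\E[Z|Z\geq2]\leq2+(\rho-2)\mu$. Also, $\mathbb P(Z=1)/\mathbb P(Z=2)=2(1-\mu)/(s\mu)$. Hence
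\begin{align}
\frac{D_\theta}{L}\leq\frac{\mathbb P(Z=1)}{\mathbb P(Z\geq2)}+\E[Z|Z\geq2]+(\Lambda-\rho)\mu\leq\frac2{s\mu}+2+\Lambda\mu .
\end{align}
Letting $\mu$ tend to $\sqrt{2/(s\Lambda)}\leq1$ proves the theorem.

\section{Proofs of Capacity Upper Bounds}\label{sec:upper}
Fix any scheme on $\mathbf K_{N,\rho}^{(r)}$, with $\rho\geq2$. Its average normalized downloads from holders and from helpers are
\begin{align}
\alpha=\frac1{KL}\sum_k\sum_{u\in\mathcal R_k}H(A_u^{[k]}|\mathcal Q),\qquad
\beta=\frac1{KL}\sum_k\sum_{w\notin\mathcal R_k}H(A_w^{[k]}|\mathcal Q),
\end{align}
so that $1/R\geq\alpha+\beta$. We will reveal information about the interference in stages. At every stage, the user's knowledge of $W_\theta$ is attributed partly to the holders and partly to the helpers. The holders' part grows at most linearly with the stage, while the helpers' parts have a bounded sum.

\medskip\noindent\textbf{Copy channels.}
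Let $X_1,\ldots,X_n$ be independent finite random variables, let $A=f(X_1,\ldots,X_n)$, and fix points $y^1,y^2,\ldots$ in the domain of $f$. For each $h$, define random functions $T_h^\ell$ of $X_h$ as follows. Let $T_h^0$ be constant, and let
\begin{align}\label{eq:T}
T_h^\ell=\big(T_h^{\ell-1},\ \hat T_{<h}^{\ell-1},\ f(\hat X_{<h},X_h,y^\ell_{>h})\big).
\end{align}
Here $(\hat X_{<h},\hat T^{\ell-1}_{<h})$ is a fresh independent copy of $(X_{<h},T^{\ell-1}_{<h})$, drawn separately for each $h$ and $\ell$. The pairs $(X_h,T_h^\ell)$, $h\in[n]$, are independent, and their laws depend on the points only through $y^1,\ldots,y^\ell$. By construction,
\begin{align}\label{eq:law}
(X_h,T_h^\ell)\ \text{ has the law of }\ (X_h,T^{\ell-1}_{\leq h},A)\ \text{ given }X_{>h}=y^\ell_{>h}.
\end{align}

\begin{lemma}\label{lem:copy}
If the points $y^1,y^2,\ldots$ are drawn independently from the law of $(X_1,\ldots,X_n)$, then
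$\E_y\sum_{h=1}^nI(X_h;T_h^\ell)\leq\ell H(A)$.
\end{lemma}
\begin{Proof}
Fix $y^1,\ldots,y^{\ell-1}$. By \eqref{eq:law} and independence,
\begin{align}
\E_{y^\ell}I(X_h;T_h^\ell)-I(X_h;T_h^{\ell-1})
&=I(X_h;A\,|\,T_{\leq h}^{\ell-1},X_{>h})\notag\\
&=I(X_h;A\,|\,T_{\leq n}^{\ell-1},X_{>h}).
\end{align}
By the chain rule, these terms sum over $h$ to at most $H(A)$. The claim follows by induction on $\ell$.
\end{Proof}

\noindent\textbf{A random restriction.}
Fix integers $s\leq j\leq m\leq N-1$, and let $n=\lfloor(N-1)/m\rfloor$. Independently of the messages, draw the following.
\begin{itemize}
\item The index $\theta$, a uniform ordering $u_1,\ldots,u_\rho$ of its holders, and an independent uniform ordering of its helpers.
\item Independently of these and of each other, the queries $\mathcal Q$, a uniform $i\in[n]$, and uniform values $y^0,y^1,\ldots$ of the whole database.
\end{itemize}
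In the rest of this section, entropies are computed with all of these choices fixed, and $\E$ averages over them. The words holder and helper refer to $W_\theta$ unless another message is named.

For each $p\in[\rho]$, form a list $\sigma_p$ of the $N-1$ servers other than $u_p$. Start from the ordered helpers. After the first $(i-1)m+j-s$ of them, insert the other $s$ holders in decreasing order of subscript. Cut the first $nm$ entries of $\sigma_p$ into $n$ consecutive \emph{cells} of size $m$. The inserted holders occupy positions $j-s+1,\ldots,j$ of cell $i$, and the set $U_h$ of helpers in cell $h$ does not depend on $p$.

Let $X_{p,h}$ be the set of messages stored at $u_p$ whose other $s$ replicas all lie in cell $h$ of $\sigma_p$. Let $X_h=\bigcup_pX_{p,h}$. Call the messages of $X_1,\ldots,X_n$ \emph{live}, and fix every other message to its value in $y^0$. Inspecting where each live message is stored gives three facts.
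\begin{enumerate}
\item[(a)] The set $X_i$ and the sets $X_{p,h}$ with $h\neq i$ are pairwise disjoint, and $W_\theta\in X_i$.
\item[(b)] The live messages at $u_p$ are exactly $X_{p,1},\ldots,X_{p,n}$. Its answer is thus $A_p=f_p(X_{p,1},\ldots,X_{p,n})$, where $f_p$ is determined by $u_p$, its query, $y^0$, and the cells of $\sigma_p$ as sets.
\item[(c)] The tuple $B_h$ of answers from $U_h$ is a function of $X_h$. Helpers in no cell give constant answers.
\end{enumerate}

Apply \eqref{eq:T} to each $f_p$ to obtain $T_{p,h}^\ell$. All holders use the \emph{same} databases $y^1,y^2,\ldots$, but independent fresh copies. Write $T_h^\ell=(T_{p,h}^\ell)_{p\in[\rho]}$ and $A=(A_p)_{p\in[\rho]}$. Let $A^\ell=(A_p^\ell)_{p\in[\rho]}$ be the holders' answers when $X_{>i}$ is replaced by its value in $y^\ell$. For $J\subseteq X_i$, define
\begin{align}
\Delta_\ell&=I(X_i;B_{<i}\,|\,A^\ell,T_{<i}^{\ell-1}),\\
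g_p^\ell(J)&=H(A_p^\ell\,|\,T_{p,<i}^{\ell-1},X_i\setminus J)-H(A_p^\ell\,|\,T_{p,<i}^{\ell-1},X_i).
\end{align}
The function $g_p^\ell$ is nondecreasing, vanishes at $\emptyset$, and depends only on $J\cap X_{p,i}$. By \eqref{eq:law},
\begin{align}\label{eq:gT}
g_p^\ell(X_i)=I(X_{p,i};A_p^\ell,T_{p,<i}^{\ell-1})\leq I(X_{p,i};T_{p,i}^\ell).
\end{align}

The next lemma bounds the helpers' contribution over all stages.

\begin{lemma}\label{lem:helper}
For every $t$, we have $\sum_{\ell=1}^t\E\Delta_\ell\leq\beta L/2$.
\end{lemma}
\begin{Proof}
Averaging over $y^\ell$ amounts to conditioning on $X_{>i}$. Expand $B_{<i}$ by the chain rule in decreasing order of $h$. Since $X_{>h}$ determines $B_{>h}$,
\begin{align}
\E_{y^\ell}\Delta_\ell&=I(X_i;B_{<i}\,|\,A,T^{\ell-1}_{<i},X_{>i})\notag\\
&\leq\sum_{h<i}\Big[H(B_h\,|\,T_h^{\ell-1})-H(B_h\,|\,A,T_{\leq h}^{\ell-1},X_{>h})\Big].\label{eq:tele}
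\end{align}
In the last term we dropped $T_{h'}^{\ell-1}$ for $h<h'<i$, as these are independent of the rest given $X_{>h}$.

For $h<i$, the event $X_{>h}=y^\ell_{>h}$ fixes every live message shared by two holders. Given this event, the $\rho$ tuples $(X_{p,h},T^{\ell-1}_{p,\leq h},A_p)$ are therefore independent, by (a). The pairs $(X_{p,h},T_{p,h}^\ell)$ are also independent over $p$. Hence \eqref{eq:law} holds jointly for all holders, and the last entropy in \eqref{eq:tele} equals $\E_{y^\ell}H(B_h|T_h^\ell)$. The sum over $\ell$ now telescopes, and gives
\begin{align}
\sum_{\ell=1}^t\E\Delta_\ell\leq\E\sum_{h<i}H(B_h).
\end{align}

Averaging over $y^0$ is also a conditioning. Thus $\E_{y^0}H(B_h)$ is at most the sum, over $w\in U_h$, of the entropies of the unrestricted answers. Given $\theta$ and $\mathcal Q$, each helper lies in a cell before cell $i$ with probability $(n-1)m/(2(N-\rho))$. This is at most $1/2$, because $(n-1)m\leq N-1-m\leq N-\rho$.
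\end{Proof}

We next use decodability.

\begin{lemma}\label{lem:dec}
Let $W_\theta\in J\subseteq X_i$. Put $J_1=J\setminus\{W_\theta\}$, and $J_p=J\setminus(\mathcal W_{u_1}\cup\cdots\cup\mathcal W_{u_{p-1}})$ for $p\geq2$. Then, for every $\ell\geq1$,
\begin{align}
L\leq\sum_{p=1}^\rho\big[g_p^\ell(J)-g_p^\ell(J_p)\big]+H(B_i\,|\,X_i\setminus J)+\Delta_\ell .
\end{align}
\end{lemma}
\begin{Proof}
By \eqref{eq:dec}, decoding is correct on every value of the database. So $W_\theta$ is a function of $(A^\ell,B_{\leq i})$. It is independent of $Z=(T_{<i}^{\ell-1},X_i\setminus J)$, and therefore
\begin{align}
L\leq I(W_\theta;A^\ell|Z)+I(W_\theta;B_{<i}|A^\ell,Z)+H(B_i\,|\,X_i\setminus J).
\end{align}
The middle term is at most $\Delta_\ell$, since $W_\theta$ and $X_i\setminus J$ are both parts of $X_i$. For the first term, we have
\begin{align}
H(A^\ell|Z)&\leq\sum_pH(A_p^\ell\,|\,T_{p,<i}^{\ell-1},X_i\setminus J),\\
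H(A^\ell|Z,W_\theta)&\geq\sum_pH(A_p^\ell\,|\,T_{p,<i}^{\ell-1},X_i\setminus J_p).\label{eq:chain}
\end{align}
To obtain \eqref{eq:chain}, apply the chain rule and condition its $p$th term on $X_{p',\leq i}$ for all $p'<p$, which determine the earlier answers. The variables $X_{p',<i}$ and $T^{\ell-1}_{p',<i}$ with $p'\neq p$ can then be dropped, since by (a) they are independent of $(X_{p,<i},T^{\ell-1}_{p,<i},X_i)$. Subtracting the two bounds proves the lemma.
\end{Proof}

Local privacy enters through the tuple
\begin{align}
\Xi_p=\big(u_p,\ \sigma_p,\ Q_{u_p}^{[\theta]},\ i,\ (y^\ell)_{\ell\geq0}\big),
\end{align}
which determines $g_p^\ell$ on the subsets of $X_{p,i}$. The storage is complete, so the ordered holders followed by the ordered helpers form a uniform permutation of $[N]$. Given $i$, the list $(u_p,\sigma_p)$ is a fixed rearrangement of this permutation, and is therefore uniform too. Given all the choices other than $\mathcal Q$, the law of $Q_{u_p}^{[\theta]}$ depends only on $u_p$, by \eqref{eq:priv}. This proves a fourth fact.
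\begin{enumerate}
\item[(d)] The law of $\Xi_p$ depends on neither $p$ nor $j$. The index $i$ is independent of the other entries of $\Xi_p$. The position of $W_\theta$ in its bundle is uniform and independent of $\Xi_p$.
\end{enumerate}

For $x\in[0:m]$, let $X_{p,i}(x)$ consist of the messages at $u_p$ whose other replicas all lie among the first $x$ entries of cell $i$. By (d),
\begin{align}
F_\ell(x)=\E\,g_p^\ell\big(X_{p,i}(x)\big)
\end{align}
depends on neither $p$ nor $j$. It is nondecreasing in $x$ and is zero for $x<s$.

\begin{lemma}\label{lem:avg}
For every $\ell\geq1$ and $j\in[s:m]$,
\begin{align}
F_\ell(m)&\leq\frac{\ell\alpha L}{\rho n},\label{eq:F}\\
L&\leq\sum_{p=1}^s\big[F_\ell(j)-F_\ell(j-p)\big]+\frac{F_\ell(j)}{r\binom js}+\frac{j-s}{N-\rho}\,\beta L+\E\Delta_\ell.\label{eq:master}
\end{align}
\end{lemma}
\begin{Proof}
By \eqref{eq:gT}, (d) and Lemma~\ref{lem:copy}, $F_\ell(m)\leq(\ell/n)\,\E H(A_p)$. Since $u_p$ is a uniformly chosen holder and averaging over $y^0$ is a conditioning, $\E H(A_p)\leq\alpha L/\rho$. This gives \eqref{eq:F}.

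For \eqref{eq:master}, apply Lemma~\ref{lem:dec} with $J=\bigcup_pX_{p,i}(j)$. These are the live messages stored entirely within the holders and the first $j-s$ helpers of cell $i$. Thus $J\cap X_{p,i}=X_{p,i}(j)$. Only those $j-s$ helpers store a message of $J$, so, as in Lemma~\ref{lem:helper},
\begin{align}
\E H(B_i\,|\,X_i\setminus J)\leq\frac{j-s}{N-\rho}\,\beta L .
\end{align}

For $p\geq2$, the servers $u_{p-1},\ldots,u_1$ occupy positions $j-p+2,\ldots,j$ of cell $i$ in $\sigma_p$. Hence $J_p\cap X_{p,i}=X_{p,i}(j-p+1)$, and the $p$th term of Lemma~\ref{lem:dec} has mean $F_\ell(j)-F_\ell(j-p+1)$.

The term with $p=1$ equals $I(W_\theta;A_1^\ell|Z_1)$, where $Z_1=(T_{1,<i}^{\ell-1},X_{1,i}\setminus X_{1,i}(j))$. Fix all of $\Xi_1$ except the order of the first $j$ entries of cell $i$. This fixes $f_1$, its copy channels and the set $X_{1,i}(j)$. The last $s$ of these $j$ entries form a uniform $s$-subset of them. So, by (d), the desired message is uniform among the $r\binom js$ messages of $X_{1,i}(j)$. These messages are independent given $Z_1$, and therefore
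\begin{align}
\sum_{W\in X_{1,i}(j)}I(W;A_1^\ell|Z_1)\leq I\big(X_{1,i}(j);A_1^\ell\,|\,Z_1\big)=g_1^\ell\big(X_{1,i}(j)\big).
\end{align}
The term with $p=1$ thus has mean at most $F_\ell(j)/(r\binom js)$.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound on $1/C$ is Theorem~\ref{thm:ach}. For the lower bound, we may assume that $M$ exceeds a large absolute constant, by enlarging $\kappa$. Set
\begin{align}
z=s\lceil M^{1/6}\rceil,\qquad m=s\lceil M^{1/3}\rceil,\qquad t=\lfloor\sqrt{2M}\rfloor,
\end{align}
so that $s<z<m\leq N-1$. We average \eqref{eq:master} over $j\in[z+1:m]$. By telescoping,
\begin{align}
\sum_{j=z+1}^m\sum_{p=1}^s\big[F_\ell(j)-F_\ell(j-p)\big]\leq\sum_{p=1}^spF_\ell(m)=\binom\rho2F_\ell(m).
\end{align}
As $\rho\geq3$, we have $2\leq s\leq j-2$ in this range. Hence $\sum_{j>z}1/\binom js\leq\sum_{j>z}1/\binom j2=2/z$. Also, $(j-s)/(N-\rho)\leq m/(N-1)$.

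Now sum over $\ell\in[t]$, using \eqref{eq:F}, and Lemma~\ref{lem:helper} for each $j$. After multiplying by $2/L$, we get
\begin{align}\label{eq:final}
2t\leq\frac{t(t+1)}{n(m-z)}\left(\frac s2+\frac2{\rho z}\right)\alpha+\left(1+\frac{2tm}{N-1}\right)\beta .
\end{align}
We have $nm\geq N-m$ and $N=sM$. Each of $z/m$, $1/z$, $1/t$ and $tm/N$ is $O(M^{-1/6})$, with absolute constants. So $n(m-z)\geq sM(1-O(M^{-1/6}))$ and $t(t+1)\leq2M(1+O(M^{-1/6}))$, and both coefficients in \eqref{eq:final} are at most $1+O(M^{-1/6})$. It follows that
\begin{align}
\frac1R\geq\alpha+\beta\geq2t\big(1-O(M^{-1/6})\big)\geq\sqrt{8M}-O(M^{1/3}).
\end{align}

\subsection{Proof of Theorem~\ref{thm:nogain}}
Take $m=N-1$ and $\ell=1$. There is a single cell, so $\Delta_1=0$. Put
\begin{align}
a=\frac\alpha\rho,\qquad b=\frac\beta{N-\rho},\qquad\eta=1-\frac ar-sb,\qquad\gamma_x=\frac{F_1(s+x)}L-b .
\end{align}
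By \eqref{eq:F}, $F_1\leq aL$. For $0\leq x\leq\min\{s,N-\rho\}$, inequality \eqref{eq:master} with $j=s+x$ gives $s\gamma_x\geq\eta+\sum_{x'=0}^{x-1}\gamma_{x'}$. By induction on $x$,
\begin{align}\label{eq:growth}
\rho(a-b)\geq\rho\gamma_x\geq\frac\eta s\,\rho\left(1+\frac1s\right)^x .
\end{align}

We claim that $\rho(a-b)\geq N\eta/s$. If $\eta\leq0$, use \eqref{eq:growth} with $x=0$ and $\rho<N$. If $\eta>0$, use $x=\min\{s,N-\rho\}$. Then $\rho(1+1/s)^x\geq N$, by hypothesis when $x=s$, and by Bernoulli's inequality when $x=N-\rho$. The claim yields
\begin{align}
\alpha+\beta=Nb+\rho(a-b)\geq M\left(1-\frac ar\right)\geq M\left(1-\frac{\alpha+\beta}{\rho r}\right).
\end{align}
Rearranging gives $R\leq1/M+1/(\rho r)$. The limit follows from \eqref{eq:JJ} and $C\geq C_{PIR}$. Finally, the hypothesis is equivalent to $M\leq(1+1/s)^{s+1}$, and the right side exceeds $e$.

\section{Specializing to Multigraphs}\label{sec:multi}
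With two replicas, two servers share just one bundle. The term $F_\ell(j)/(r\binom js)$ then no longer vanishes in the same way, and the leading constant depends on $r$. On the other hand, cells of size one suffice, and the converse becomes exact.

\subsection{Results}
As in \cite{MNU}, $G^{(r)}$ is the system with a bundle of $r$ messages on every edge of a simple graph $G$. We write $\mathcal W_{uv}$ for the bundle on $\{u,v\}$. The complete, cyclic and path graphs are $\mathbf K_N$, $\mathbf C_N$ and $\mathbf P_N$, and we let
\begin{align}
c_r=2-2^{1-r}.
\end{align}

\begin{theorem}\label{thm:complete}
For all $N\geq3$ and $r\geq1$,
\begin{align}
\frac1{C(\mathbf K_N^{(r)})}=\min_{t\in[N-1]}\left(\frac{c_r(N-1)}t+t-1\right).
\end{align}
\end{theorem}

\begin{theorem}\label{thm:cycle}
For all $r\geq1$,
\begin{align}
\frac1{C(\mathbf C_N^{(r)})}=2c_r\quad(N\geq4),\qquad\qquad\frac1{C(\mathbf P_N^{(r)})}=2c_r-\frac2{N-1}\quad(N\geq3).
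\end{align}
\end{theorem}

\begin{remark}
Both multigraph schemes of \cite{MNU} multiply the download of a simple-graph scheme by $c_r$. This factor is the true cost of parallel edges on cycles with $N\geq4$. On complete graphs, the true factor tends to $\sqrt{c_r}$ as $N\to\infty$. Already $C(\mathbf K_5^{(2)})=1/4$, while the rate in \cite{MNU} is $2/9$. For the triangle, Theorem~\ref{thm:complete} gives the cost $c_r+1$, which meets the converse of \cite{MNU}. Table~\ref{tab} collects the comparisons.
\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c||c|}
\hline
\textbf{Storage}&\textbf{Converse in \cite{MNU}}&\textbf{Scheme in \cite{MNU}}&\textbf{Exact value}\\\hline
$\mathbf K_N^{(r)}$&$2$&$c_r\min_t\big(\frac{N-1}t+t-1\big)$&$\min_t\big(\frac{c_r(N-1)}t+t-1\big)$\\\hline
$\mathbf C_N^{(r)}$&$c_r+1$&$2c_r$&$2c_r$\\\hline
$\mathbf P_N^{(r)}$&$c_r+1-\frac{2c_r}{N-1}$&$2c_r-\frac{c_r}{N-1}$&$2c_r-\frac2{N-1}$\\\hline
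\end{tabular}
\caption{The download cost $1/C$ for $N\geq4$ and $r\geq2$.}\label{tab}
\end{table}

\subsection{Proofs}
\subsubsection{Proof of Theorem~\ref{thm:complete}}
Let $d=N-1$. For achievability, fix $t\in[d]$ and take all $(t+1)$-subsets of $[N]$ as blocks. Each message of $\mathcal W_{uv}$ has $2^r$ symbols for every block $S\supseteq\{u,v\}$, so $L=2^r\binom{d-1}{t-1}$. Let $\bm W_{uv}(S,x)\in\mathbb F_q^r$ collect the $x$th symbols of the bundle in block $S$.

A holder $u$ receives an independent uniform bijection $\pi_{u,v,S}:\{0,1\}^r\to[2^r]$ for every block $S\ni u$ and every $v\in S\setminus\{u\}$. Put $Y_{u,v,S}(\bm h)=\bm h^\top\bm W_{uv}(S,\pi_{u,v,S}(\bm h))$. The holder returns
\begin{align}
Y_{u,S}(\bm h)=\sum_{v\in S\setminus\{u\}}Y_{u,v,S}(\bm h),\qquad S\ni u,\quad\bm h\neq\bm0 .
\end{align}
The value $Y_{u,S}(\bm0)=0$ needs no download.

Let $W_\theta$ be the $\tau$th message of $\mathcal W_{uv}$, and let $\bm h'$ denote $\bm h$ with bit $\tau$ flipped. The user couples the two holders' queries by setting $\pi_{v,u,S}(\bm h')=\pi_{u,v,S}(\bm h)$. This changes the law of neither query, so \eqref{eq:priv} holds. For $S\supseteq\{u,v\}$ and every $\bm h$,
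\begin{align}
Y_{u,S}(\bm h)-Y_{v,S}(\bm h')=\pm W_\theta\big(S,\pi_{u,v,S}(\bm h)\big)+\sum_{w\in S\setminus\{u,v\}}\big[Y_{u,w,S}(\bm h)-Y_{v,w,S}(\bm h')\big].
\end{align}
Helper $w$ stores both bundles in its bracket, and sends the bracket as one symbol. All of $W_\theta$ is thus recovered from $2(2^r-1)\binom dt+(t-1)L=(c_rd/t+t-1)L$ symbols. At $t=d$, the rate equals the standard PIR rate $1/(N-2^{1-r})$ of \cite{SK}.

For the converse, use Section~\ref{sec:upper} with $\rho=2$ and $m=j=1$. Then $n=d$, the set $U_i$ is empty, and $X_i$ is the bundle of $W_\theta$. Let $\Phi_\ell(x)$ be the mean of $g_p^\ell(J)$ for a uniform $x$-subset $J$ of $X_i$. By (d), it does not depend on $p$.

Apply Lemma~\ref{lem:dec} to the set $J$ made of $W_\theta$ and $x-1$ other uniformly chosen messages of the bundle. By (d), each of $J$ and $J_1$ is a uniform subset of its size given $\Xi_p$, and $J_2=\emptyset$. We obtain a recursion of the kind used in \cite{SJ17,Kong},
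\begin{align}
L-\E\Delta_\ell\leq2\Phi_\ell(x)-\Phi_\ell(x-1),\qquad x\in[r].
\end{align}
Since $\Phi_\ell(0)=0$, it gives $\Phi_\ell(r)\geq\frac{c_r}2(L-\E\Delta_\ell)$. By \eqref{eq:F}, $\Phi_\ell(r)=F_\ell(1)\leq\ell\alpha L/(2d)$. Summing over $\ell\in[t]$ and using Lemma~\ref{lem:helper}, we get
\begin{align}\label{eq:lines}
2t\leq\frac{t(t+1)}{c_rd}\,\alpha+\beta,\qquad t=0,1,2,\ldots
\end{align}
Choose $t\in[d]$ with $t(t-1)\leq c_rd\leq t(t+1)$, and let $\lambda=(c_rd-t(t-1))/(2t)\in[0,1]$. Add \eqref{eq:lines} at $t$ and at $t-1$ with weights $\lambda$ and $1-\lambda$. The coefficient of $\alpha$ becomes $1$, and so $\alpha+\beta\geq2(t-1)+2\lambda=c_rd/t+t-1$.

\subsubsection{Proof of Theorem~\ref{thm:cycle}}
For achievability we use the parity queries of \cite{TSC}, with $L=2^{r-1}$. Label one end of every edge odd and the other even, with leaves labeled odd. For each of its bundles, a holder receives an independent uniform bijection from $[L]$ to the vectors of $\{0,1\}^r$ whose weight has the parity of its label. For each $x\in[L]$, it returns the corresponding combination of the $x$th symbols of the bundle, unless the vector is zero. This takes $L$ symbols at an odd end and $L-1=(c_r-1)L$ at an even end.

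On the desired bundle, the two bijections are coupled to differ exactly in the desired coordinate. This preserves the law of each query and lets the user decode by subtraction. No helper is contacted. Each server is a holder for as many bundles as its degree. So, when $D_\theta/L$ is summed over one desired message per bundle, an edge contributes at most $2+2(c_r-1)=2c_r$, or $2c_r-1$ if it contains a leaf. This gives the stated costs.

For the converse, let $\psi_u(J)=H(A_u^{[\theta]}\,|\,\mathcal W\setminus J,\mathcal Q)$ for a fixed $\theta\in\mathcal I_u$. By \eqref{eq:priv}, the choice of $\theta$ does not matter. Let $W_\theta\in J\subseteq\mathcal W_{uv}$. Given $\mathcal Q$ and $\mathcal W\setminus J$, only the answers of $u$ and $v$ vary, and they determine $W_\theta$. Hence
\begin{align}
\psi_u(J)+\psi_v(J)\geq L+\max\big\{\psi_u(J\setminus\{W_\theta\}),\ \psi_v(J\setminus\{W_\theta\})\big\}.
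\end{align}
If $\Psi_x$ is the mean of $\psi_u(J)+\psi_v(J)$ over the $x$-subsets of $\mathcal W_{uv}$, then $\Psi_x\geq L+\Psi_{x-1}/2$, and so
\begin{align}\label{eq:Psi}
\Psi_{r-1}\geq(2c_r-2)L.
\end{align}

Suppose that $v$ has a second neighbor $w$, and let $J'=\mathcal W_{uv}\setminus\{W_\theta\}$. Condition on $\mathcal Q$ and on all bundles except $\mathcal W_{uv}$ and $\mathcal W_{vw}$. Only the answers of $u,v,w$ vary, and that of $u$ depends only on $\mathcal W_{uv}$. Expanding their joint entropy in the order $W_\theta$, $A_u^{[\theta]}$, $A_v^{[\theta]}$ shows that it is at least $L+\psi_u(J')+\psi_v(\mathcal W_{vw})$. By subadditivity,
\begin{align}\label{eq:side}
\psi_u(\mathcal W_{uv})+H(A_v^{[\theta]})+H(A_w^{[\theta]})\geq L+\psi_u(J')+\psi_v(\mathcal W_{vw}).
\end{align}

If $u$ also has a second neighbor $w'$, then $w'\neq w$, as the graph has no triangle. Adding \eqref{eq:side} to its mirror image gives
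\begin{align}
D_\theta\geq2L+\psi_u(J')+\psi_v(J')+\big[\psi_v(\mathcal W_{vw})-\psi_v(\mathcal W_{uv})\big]+\big[\psi_u(\mathcal W_{uw'})-\psi_u(\mathcal W_{uv})\big].
\end{align}
If $u$ is a leaf, use $H(A_u^{[\theta]})\geq\psi_u(\mathcal W_{uv})$ and $\psi_v(\mathcal W_{uv})\geq\psi_v(J')$ in \eqref{eq:side} to get
\begin{align}
D_\theta\geq L+\psi_u(J')+\psi_v(J')+\big[\psi_v(\mathcal W_{vw})-\psi_v(\mathcal W_{uv})\big].
\end{align}
Average over $\theta$ in each bundle, and sum over the edges. The two brackets belonging to each server of degree two cancel. By \eqref{eq:Psi}, each edge contributes at least $2c_rL$, or $(2c_r-1)L$ if it contains a leaf. This matches the scheme.

\section{Conclusion}\label{sec:conc}
Under local privacy, replication has diminishing returns. On complete storage with $\rho\geq3$, the download cost is asymptotic to $\sqrt{8N/(\rho-1)}$ as $N/\rho\to\infty$. Once $\rho-1\geq N/e$, its many-message limit equals the standard cost $N/(\rho-1)$. For two replicas, we obtained the exact capacities of complete, cyclic and path multigraphs.

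For $\rho\geq3$, we have not determined the exact capacity at finite $N$ and $r$. Nor have we located the point, between $M=e$ and $M=12$, at which local privacy begins to help. Our schemes in Theorems~\ref{thm:ach} and~\ref{thm:complete} also use long messages, and it would be useful to know how short they can be made.

\end{document}
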